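# Is the Error Floor of `ASkewSGD` Real? A Sharp Threshold for Convergence with a Constant Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

`ASkewSGD` trains quantized networks by letting weights leave their feasible intervals and pulling them back with a skewing force of strength $\alpha$. For full gradients and a constant stepsize $\gamma$, Wong [1] bounds the stationarity error up to a floor of order $\alpha d\gamma$ in dimension $d$, which suggests taking $\alpha$ small. We ask whether any floor actually occurs, and find that it occurs only when $\alpha$ is *too small*. Over $L$-smooth, $m$-weakly convex losses in all dimensions, the threshold is

$$\alpha^\star=\left(\tfrac14+o(1)\right)\gamma^2m^2L\qquad(\gamma L\to0).$$

Above it, the method converges to the KKT set at rate $\mathcal O(1/T)$ with no floor. Below it, the method can be captured by an attracting periodic orbit that is never feasible, even for a $C^\infty$ loss. We also determine the size of the floor in this regime, up to a constant.

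## Contributions

- We prove exact convergence with a constant stepsize on nonconvex losses, with dimension-free constants (Theorems 3 and 4). For convex losses, no lower bound on $\alpha$ is needed.
- We construct attracting cycles showing that the threshold is sharp, including the constant $1/4$, for every ratio $m/L\in(0,1]$ (Theorem 5).
- We show that below the threshold the worst floor, relative to the squared gradient norm, has order $\gamma^2\alpha m$. Its largest value over $\alpha$ has order $\gamma^4m^3L$ (Theorems 5 and 6).

## 1 Background

Training a quantized network means minimizing a loss $\ell:\mathbb R^d\to\mathbb R$ over a finite grid $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_d$. Leconte et al. [2] replace the grid by a union $C_\varepsilon$ of small boxes. Their algorithm, `ASkewSGD`, never projects onto $C_\varepsilon$. A weight may overshoot the boundary, after which its violation decays at a rate set by $\alpha$.

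Projected gradient descent on a box needs only $\gamma\le1/L$ to approach the KKT set. The continuous-time flow behind `ASkewSGD` approaches it for every $\alpha>0$ [3]. One might therefore expect the floor in [1] to be an artifact of the analysis.

**Goal.** Determine for which $(\gamma,\alpha)$ full-gradient `ASkewSGD` converges on every loss with given curvature bounds, and how badly it can fail otherwise.

Throughout, $L>0$ and $0\le m\le L$. We write $\mathcal F_{m,L}$ for the class of functions $\ell$ such that $\nabla\ell$ is $L$-Lipschitz and $\ell+\frac m2\|\cdot\|^2$ is convex. Every $L$-smooth function lies in $\mathcal F_{L,L}$.

## 2 Existing Works

### 2.1 Velocity-Constrained Methods

`ASkewSGD` is based on the method of Muehlebach and Jordan [3]. The constant-stepsize guarantees for that method in [3, 4, 5] concern strongly convex objectives and bound $\alpha$ from *above*. The discrete nonconvex analysis in [4] uses decreasing stepsizes. Schechtman et al. [6] obtain nonconvex rates for equality constraints, where no constraint switches on or off. We know of no earlier result showing that a small positive $\alpha$ can destroy convergence.

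### 2.2 Cycles from Interpolation

Goujaud, Dieuleveut and Taylor [7, 8] disprove convergence of first-order methods by prescribing a cycle and fitting a function to it. We borrow this strategy. Circular orbits, cyclic shifts of coordinates, and cycles that survive perturbation all appear in their study of the heavy-ball method [8]. The fitting conditions come from [9] and, for weakly convex functions, [10]. We need the version for arbitrary sets.

**Theorem 1 (Extension with Prescribed Curvature [11]).** *Attach a value $l$ and a vector $p$ to each point $w$ of a subset of $\mathbb R^d$. There is an $\ell\in\mathcal F_{m,L}$ with $\ell(w)=l$ and $-\nabla\ell(w)=p$ on this set if and only if every ordered pair satisfies*

$$S:=l'-l+\langle p,w'-w\rangle+\frac m2\|w'-w\|^2-\frac{\|p'-p-m(w'-w)\|^2}{2(L+m)}\ge0.\tag{1}$$

*Proof.* Apply [11, Proposition 2.1 and Theorem 2.4] to $l+\frac m2\|w\|^2$, with constant $L+m$. □

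## 3 The `ASkewSGD` Algorithm

We use the quadratic constraint function introduced in [1].

**Definition 1 (Feasible Set).** *Between consecutive levels $q<q'$ of $\mathcal Q_i$, let $\psi_i(x)=\varepsilon-(x-q)(q'-x)$. Outside the convex hull of $\mathcal Q_i$, let $\psi_i(x)=\varepsilon-\operatorname{dist}(x,\mathcal Q_i)$. Set $C_\varepsilon=\prod_i\{\psi_i\ge0\}$.*

We fix $\varepsilon>0$ smaller than every $(q'-q)^2/4$. Then $\{\psi_i\ge0\}$ consists of disjoint closed intervals, one around each level, whose endpoints we call *walls*. Choose $r>0$ so that each interval has length at least $r$ and each gap has length at least $2r$. The KKT set $\mathcal Z_\varepsilon$ consists of the points $w\in C_\varepsilon$ at which $-\nabla\ell(w)$ belongs to the normal cone of $C_\varepsilon$.

**Algorithm 1 (Full-Gradient `ASkewSGD`).** Given $\gamma,\alpha,M_c>0$, put $p_k=-\nabla\ell(w_k)$ and $w_{k+1}=w_k+\gamma v_k$, where

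$$v_{k,i}=\begin{cases}p_{k,i}&\text{if }\psi_i>0\text{ or }p_{k,i}\psi_i'\ge-\alpha\psi_i,\\ \operatorname{clip}(-\alpha\psi_i/\psi_i',M_c)&\text{otherwise.}\end{cases}$$

Here $\psi_i$ and $\psi_i'$ are evaluated at $w_{k,i}$, and clipping is to $[-M_c,M_c]$. At the midpoint of a gap, $v_{k,i}=M_c$.

## 4 Existing Convergence Analysis

We work under three assumptions.

**Assumption 1.** *$\ell\in\mathcal F_{m,L}$.*

**Assumption 2.** *$\|\nabla\ell\|\le G$ everywhere, for some $G>0$.*

**Assumption 3.** *$\gamma L\le1$, $\gamma\alpha\le1/20$, $\gamma\max\{G,M_c\}\le r/2$ and $2\gamma\alpha G\le M_c$.*

A3 holds for all small $\gamma$, and it remains true when $\alpha$ is decreased.

Leconte et al. [2] prove convergence for square-summable stepsizes and $C^d$ losses. The closest result to ours is the following, in which one constant $L_\ell$ plays the roles of both $L$ and $G$.

**Theorem 2 (Convergence up to a Floor [1, Theorem 3]).** *For small constant $\gamma$ and a suitable $k_1$,*

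$$\min_{k_1\le k\le k_1+T}\|v_k\|^2\le\frac{2(\ell(w_{k_1})-\ell(w_{k_1+T+1}))}{\gamma(T+1)}+4\alpha d\gamma L_\ell^2+4\alpha^2d\gamma^3L_\ell^3+8\alpha^2d\gamma L_\ell^2.$$

**Remark.** In [1] the floor is made to vanish by tuning $\gamma$ to the horizon, which gives the rate $\mathcal O(1/\sqrt T)$. Our proofs do not use Theorem 2.

## 5 Our Work

We begin with a version of the confinement lemmas of [1].

**Lemma 1 (Reduction to One Box).** *Under A2 and A3, there is a component $B=\prod_i[a_i,b_i]$ of $C_\varepsilon$ such that, for all large $k$, each $w_{k,i}$ is within $\gamma G$ of $[a_i,b_i]$. Let $z_k$ be the projection of $w_k$ onto $B$, and let $y_k=w_k-z_k$. For these $k$,*

$$v_{k,i}=\begin{cases}p_{k,i}&a_i<w_{k,i}<b_i,\\ \min\{p_{k,i},-\theta_{k,i}\alpha y_{k,i}\}&w_{k,i}\ge b_i,\\ \max\{p_{k,i},-\theta_{k,i}\alpha y_{k,i}\}&w_{k,i}\le a_i,\end{cases}\tag{2}$$

*with $\theta_{k,i}\in[1,\frac32]$. If $w_0\in C_\varepsilon$, this holds for all $k\ge0$.*

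*Proof.* At distance $t$ from the nearest wall, in a gap of length $2s$, we have $|\psi_i/\psi_i'|=t(2s-t)/(2s-2t)$. This is at least $t$, and at most $3t/2$ when $t\le r/2$. Beyond the outermost walls the ratio equals $t$.

An infeasible coordinate therefore moves toward a nearest interval by at least $\gamma\min\{\alpha t,M_c\}$. It cannot jump over that interval, since each step has length at most $r/2$. Thus it comes within $\gamma G$ of the interval in finite time.

It then stays that close. Steps from the interior have length at most $\gamma G$, and all other steps point inward. At this distance A3 makes clipping inactive, which gives (2). □

We restart the clock so that (2) holds from $k=0$, and set

$$F=\ell(z_0)-\min_B\ell,\qquad E=\|v_0\|^2+\|y_0\|^2/\gamma^2,\qquad\kappa=1+\sqrt{L/\alpha}.$$

For a feasible start, $E\le G^2$.

**Normalization.** Replacing $(\ell,\alpha,M_c,\gamma)$ by $(\gamma\ell,\gamma\alpha,\gamma M_c,1)$ preserves the iterates, $\kappa$, and the ratio $\alpha/(\gamma^2m^2L)$. *In all remaining lemmas and proofs we take $\gamma=1$.*

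**Definition 2 (Exits and Skewed Coordinates).** *Let $\lambda_k=p_k-v_k$. Coordinate $i$ is* skewed *at time $k$ if $\lambda_{k,i}\ne0$. It* exits *at time $k$ if $w_{k,i}\in(a_i,b_i)$ and $w_{k+1,i}\notin(a_i,b_i)$. Let $X_k$ be the sum of $v_{k,i}^2$ over the exiting coordinates.*

With $\gamma=1$, rule (2) gives three facts.

- **(F1)** At an exit, $y_{k,i}=\lambda_{k,i}=0$, $|y_{k+1,i}|\le|v_{k,i}|$ and $v_{k,i}v_{k+1,i}\le0$. At any other step, $y_{k+1,i}$ lies between $0$ and $(1-\alpha)y_{k,i}$.
- **(F2)** A skewed coordinate has $|v_{k,i}|\le\frac32\alpha|y_{k,i}|$ and $z_{k+1,i}=z_{k,i}$. This common value is $b_i$ if $\lambda_{k,i}>0$, and $a_i$ if $\lambda_{k,i}<0$.
- **(F3)** $\|v_k\|\ge\alpha\|y_k\|$.

Write $\Delta$ for the forward difference in time, and let $\delta_k=\Delta p_k$ and $y^+_k=y_{k+1}$. Given a horizon $T$, a symbol without a time index denotes the sequence over $0\le k<T$, viewed as a vector in $\mathbb R^{Td}$. Put

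$$V=\|v\|^2=\sum_{k<T}\|v_k\|^2,\qquad X=\|y_0\|^2+\sum_{k<T}X_k.$$

We also use the quadratic form

$$Q(s,e)=mL\|s\|^2-(L-m)\langle s,e\rangle-\|e\|^2=(L+m)\langle ms-e,s\rangle-\|ms-e\|^2.\tag{3}$$

Adding (1) for the two orderings of a pair shows that $Q(w_l-w_k,p_l-p_k)\ge0$ for all $k,l$.

**Lemma 2 (Energy Estimates).** *Under A1–A3, for every $T$ and every $c>1$:*

(a) $\sum_{k=0}^T\|y_k\|^2\le\dfrac X{\alpha(2-\alpha)}$ *and* $\|\Delta y\|^2\le\sum_{k<T}\sum_i|y_{k+1,i}^2-y_{k,i}^2|\le2X$;

(b) $(1-\frac L2)V\le F+LX+\langle\delta,y^+\rangle+\sqrt{2XV}$;

(c) $\|v_T\|^2+(1-\frac1c-\frac32\alpha)X\le E+2\langle v,\delta\rangle+c\|\delta\|^2$;

(d) $\|v_T\|^2+\frac14X+\frac1{2L}\|\delta\|^2\le E+4mV$.

*Proof.* (a) By (F1),

$$\|y_{k+1}\|^2\le(1-\alpha)^2\|y_k\|^2+X_k.\tag{4}$$

Summing gives the first bound. The squares $y_{k,i}^2$ increase only at exits, by at most $\sum_kX_k$ in total. Hence their total decrease is at most $X$. Finally, $(\Delta y_{k,i})^2\le|y_{k+1,i}^2-y_{k,i}^2|$, because $y_{k,i}y_{k+1,i}\ge0$.

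(b) Consider $\Phi_k=\ell(w_k)+\langle p_k,y_k\rangle$, a variant of the Lagrangian used in [3]. The descent lemma gives

$$\Delta\Phi_k\le\tfrac L2\|v_k\|^2-\langle p_k,v_k-\Delta y_k\rangle+\langle\delta_k,y_{k+1}\rangle.$$

By (F2), $v_k-\Delta y_k=\Delta z_k$ is orthogonal to $\lambda_k$. We may therefore replace $p_k$ by $v_k$ in the middle term. Summing,

$$(1-\tfrac L2)V\le\Phi_0-\Phi_T+\langle\delta,y^+\rangle+\langle v,\Delta y\rangle.$$

Smoothness and (4) give $|\Phi_k-\ell(z_k)|\le\frac L2\|y_k\|^2\le\frac L2X$ for $k\le T$. Part (a) bounds the last term by $\sqrt{2XV}$.

(c) Fix a coordinate and a step, drop their indices, and mark the next time by a prime. We claim that

$$v'^2+(1-\tfrac1c)v^2\mathbf 1_{\rm exit}\le v^2+2v\delta+c\delta^2+\tfrac94\alpha^2y'^2.$$

There are three cases.

- If $\lambda'\ne0$, use (F2) and $v^2+2v\delta+c\delta^2\ge(1-\frac1c)v^2$.
- If $\lambda'=\lambda=0$, then $v'=v+\delta$. At an exit, (F1) gives $|\delta|\ge|v|$, so the spare term $(c-1)\delta^2$ is at least $(1-\frac1c)v^2$.
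- If $\lambda'=0\ne\lambda$, there is no exit. Say $\lambda>0$. The next iterate is still at or beyond the upper wall, so $v+\delta<v+\lambda+\delta=v'\le0$. Hence $v'^2\le(v+\delta)^2$. The case $\lambda<0$ is symmetric.

Now sum over coordinates and steps. By (a), $\frac94\alpha^2\|y^+\|^2\le\frac32\alpha X$.

(d) Since $Q(v,\delta)\ge0$, the second expression in (3) gives $\langle v,\delta\rangle\le mV$. The first then gives $\|\delta\|^2+L\langle v,\delta\rangle\le2mLV$. Insert this into (c) with $c=3/2$, and use $L\le1$ and $\alpha\le1/20$. □

**Remark.** Part (d) says that, beyond an initial budget $E$, overshoots must be paid for by negative curvature.

### 5.1 Convergence above the Threshold

#### 5.1.1 Finite Time Convergence without a Floor

**Theorem 3 (Exact Convergence with a Constant Stepsize).** *Assume A1–A3 and $\gamma m\kappa\le1/400$. Then, with $C=96$,*

$$\sum_{k=0}^\infty\|v_k\|^2\le C\left(\frac F\gamma+\kappa E\right).\tag{5}$$

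*In particular, $\min_{k<T}\|v_k\|^2\le C(F/\gamma+\kappa E)/T$ and $\operatorname{dist}(w_k,\mathcal Z_\varepsilon)\to0$.*

*Proof.* Let $W=E+4mV$. Lemma 2(a,d) gives $X\le4W$, $\|\delta\|^2\le2LW$ and $\|y^+\|^2\le4W/\alpha$. Since $\sqrt{2XV}\le V/4+2X$, Lemma 2(b) yields

$$\tfrac14V\le F+12W+3W\sqrt{L/\alpha}\le F+12\kappa E+48m\kappa V.$$

As $48m\kappa\le1/8$, we obtain $V\le8F+96\kappa E$ for every $T$.

Thus $v_k\to0$, and $y_k\to0$ by (F3). By (F2), $p_k-v_k$ lies in the normal cone of $B$ at $z_k$. The iterates are bounded and the normal cone has a closed graph, so every cluster point lies in $\mathcal Z_\varepsilon$. □

**Significance.** For fixed $\alpha$, every sufficiently small constant stepsize has zero floor. The rate $\mathcal O(1/\sqrt T)$ of [1] improves to $\mathcal O(1/T)$, with no dependence of $\gamma$ on the horizon. For convex losses the extra condition is empty.

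#### 5.1.2 The Sharp Constant

**Idea.** The overshoot $y$ varies slowly, so only the slow part of $\delta$ matters in $\langle\delta,y^+\rangle$. On a suitable time scale, this slow part and the exits draw on one shared curvature budget. Their product is largest when the budget is split equally, which produces the constant $1/4$.

When $3^j$ divides $T$, let $P_j$ replace a sequence by its averages over consecutive blocks of $3^j$ steps. These are nested orthogonal projections on $\mathbb R^{Td}$. The next lemma combines complementarity with the standard pigeonhole argument over scales.

**Lemma 3 (Selection of a Time Scale).** *Let $0\le j_0<j_1$, and let $3^{j_1}$ divide $T$. For some $j\in(j_0,j_1]$,*

$$\langle P_j\Delta z,P_j\Delta\lambda\rangle\le\sqrt{\frac{12}{j_1-j_0}}\;\|P_{j_0}\Delta z\|\,\|P_{j_0}\Delta\lambda\|.$$

*Proof.* Fix a coordinate and a block of length $3^j$. Let $A,\Lambda$ be the means of $\Delta z,\Delta\lambda$ on the block, and let $A_n,\Lambda_n$ be the means on its three thirds. We claim that

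$$A\Lambda\le|A|\max_n|\Lambda_n-\Lambda|+|\Lambda|\max_n|A_n-A|.\tag{6}$$

This is trivial if $A\Lambda\le0$, so by symmetry suppose $A,\Lambda>0$.

If $A_n,\Lambda_n>0$, then $\operatorname{sign}\lambda$ strictly increases between the endpoints of the $n$-th third. Indeed, it cannot decrease, and by (F2) equal signs would force $\Lambda_n=0$ or $A_n=0$. A sign cannot increase three times in a row. Hence some third has $A_n\le0$ or $\Lambda_n\le0$, which proves (6).

Put $D_j=P_{j-1}-P_j$. Multiply (6) by $3^j$, sum over blocks and coordinates, and apply Cauchy–Schwarz:

$$\langle P_j\Delta z,P_j\Delta\lambda\rangle\le\sqrt3\left(\|P_{j_0}\Delta z\|\,\|D_j\Delta\lambda\|+\|P_{j_0}\Delta\lambda\|\,\|D_j\Delta z\|\right).$$

The $D_j$ are mutually orthogonal projections, so $\sum_{j_0<j\le j_1}\|D_j\xi\|\le\sqrt{j_1-j_0}\,\|P_{j_0}\xi\|$ for every $\xi$. Averaging over $j$ finishes the proof. □

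In the next two proofs, $\mathcal O(\cdot)$ hides absolute constants. The symbol $o(1)$ denotes a quantity that tends to zero with a parameter $\nu$, uniformly in all other data.

**Theorem 4 (Convergence down to the Threshold).** *For every $\eta>0$ there is $\nu>0$ with the following property. If A1–A3 hold, $\gamma L\le\nu$ and*

$$\alpha\ge(\tfrac14+\eta)\gamma^2m^2L,$$

*then the conclusions of Theorem 3 hold with $C=400/\nu$.*

*Proof.* By Theorem 3 we may assume $m\kappa>1/400$. Taking $\nu\le1/800$, this forces $\alpha<800^2m^2L=o(1)$. Set

$$j_0=\left\lceil\tfrac94\log_3(1/L)\right\rceil,\qquad j_1=\left\lfloor\tfrac{11}4\log_3(1/L)\right\rfloor,$$

and let $T$ be any multiple of $3^{j_1}$. Since $1/m<400\kappa$, it suffices to prove $\nu V\le F+E/m$.

Suppose instead that $F+E/m<\nu V$. Lemma 2(d) then gives

$$X=\mathcal O(mV),\qquad\|\delta\|^2=\mathcal O(mLV),\qquad\|v_T\|^2\le V.\tag{7}$$

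*Step 1: the slow motion sees almost no negative curvature.* For $j_0\le j\le j_1$, telescoping within blocks gives

$$\|P_j\Delta v\|^2\le4\cdot3^{-j}(V+\|v_T\|^2)=o(L^2V).$$

Also $\|\Delta z\|\le\sqrt V$ and $\|\delta\|\le L\sqrt V$. Since $\Delta\lambda=\delta-\Delta v$, it follows that $\|P_{j_0}\Delta\lambda\|=\mathcal O(L\sqrt V)$.

Take $P=P_j$ from Lemma 3. As $j_1-j_0\to\infty$ and $\|\Delta y\|^2\le2X=o(V)$, we obtain

$$\langle Pv,P\delta\rangle=\langle P\Delta z,P\Delta\lambda\rangle+\langle P\Delta z,P\Delta v\rangle+\langle P\Delta y,P\delta\rangle\le o(LV).\tag{8}$$

*Step 2: the shared budget.* Let $Q_0=Q(Pv,P\delta)$. Block sums of $v$ and $\delta$ are increments of $w$ and $p$, so $Q_0\ge0$. Put $v^\perp=v-Pv$, $\delta^\perp=\delta-P\delta$ and $I=\langle mv^\perp-\delta^\perp,v^\perp\rangle$. By orthogonality and (3),

$$0\le Q(v,\delta)=Q_0+Q(v^\perp,\delta^\perp)\le Q_0+(L+m)I.$$

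A convex combination of this inequality and $Q_0\ge0$ gives $Q_0+LI\ge0$. Expanding and using (8),

$$\|P\delta\|^2+L\langle v,\delta\rangle\le mLV+m\langle Pv,P\delta\rangle\le(1+o(1))mLV.$$

Lemma 2(c) with $c=L^{-1/2}$, together with (7), gives $X\le2\langle v,\delta\rangle+o(mV)$. Therefore $\|P\delta\|^2+LX/2\le(1+o(1))mLV$. By the AM–GM inequality,

$$\|P\delta\|\sqrt{X/2}\le(\tfrac12+o(1))\,m\sqrt L\,V.\tag{9}$$

*Step 3: the overshoot is slow.* For real $s,t$ we have $(s-t)^2\le2\big|\,s|s|-t|t|\,\big|$. Consecutive values of a coordinate of $y$ never have opposite signs. Its squared oscillation on a block is thus at most twice the variation of its square on that block. Lemma 2(a) gives $\|y^+-Py^+\|^2\le4\cdot3^jX$, and (7) yields

$$\langle\delta,y^+-Py^+\rangle\le\mathcal O\big(\sqrt{3^jm^2L}\big)V=\mathcal O(L^{1/8})V.$$

By Lemma 2(a) and (9),

$$\langle\delta,Py^+\rangle\le\|P\delta\|\,\|y^+\|\le(\tfrac12+o(1))\sqrt{m^2L/\alpha}\;V.$$

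Insert both estimates into Lemma 2(b) and divide by $V$. This gives $1\le(1+4\eta)^{-1/2}+o(1)$, which is false for small $\nu$. □

### 5.2 Behavior below the Threshold

#### 5.2.1 Attracting Cycles

**Idea.** Many coordinates take turns accelerating along a concave slope and overshooting a wall. While the skewing force slowly retracts them, it does work against the gradient. This work drives two further coordinates around a circle and resets the others for their next turn.

**Theorem 5 (Attracting Cycles below the Threshold).** *For every $\eta\in(0,\frac14)$ there are $\nu,c>0$ with the following property. Suppose $0<m\le L$, $\gamma L\le\nu$,*

$$0<\alpha\le(\tfrac14-\eta)\gamma^2m^2L,$$

*and $d\ge5/(\nu\gamma\alpha)$. Take any grid and $\varepsilon$ as in Section 3, and any $0<M_c\le r/(2\gamma)$. Then there is a compactly supported $C^\infty$ loss satisfying A1–A3 for which Algorithm 1 has a locally attracting periodic orbit disjoint from $C_\varepsilon$. Along this orbit $\|\nabla\ell(w_k)\|$ is a positive constant, and*

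$$\|v_k\|^2\ge c\,\gamma^2\alpha m\,\|\nabla\ell(w_k)\|^2.\tag{10}$$

*Proof.* We first use a model in which each coordinate is either unconstrained or has a single wall at $0$. In the latter case, a position $x$ with negative gradient $f$ moves to

$$x+f\quad\text{if }x<0,\qquad x+\min\{f,-\alpha x\}\quad\text{if }x\ge0.\tag{11}$$

*Step 1: one coordinate.* Let $R=\lceil1/(\nu\alpha)\rceil$, $N=4R$ and $s=(1-\nu)m$. We will use

$$1/R=o(\alpha),\qquad(1-\alpha)^R=o(1),\qquad\alpha(1-\alpha)^R\le1/R,\qquad m(1+m)^{-R}\le1/R.$$

Define $N$-periodic sequences $x_t,f_t$ as follows.

| Phase | Times | $x_t$ | $f_t$ |
|---|---|---|---|
| approach | $-R\le t<0$ | $(1+s)(1+m)^t-1$ | $m(x_t+1)$ |
| loading | $0\le t\le R$ | $s(1-\alpha)^t$ | $m(x_t+1)+2-2(1-\alpha)^t$ |
| unloading | $R<t<2R$ | $s(1-\alpha)^t$ | $(2-t/R)f_R$ |
| return | $2R\le t<3R$ | $s(1-\alpha)^{2R}-\sigma(t-2R)$ | $-\sigma$ |

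Here $\sigma=(x_{2R}-x_{-R})/R=(1+o(1))/R$, which closes the loop. These sequences obey (11):

- During the approach, $x_t<0$ because $s<m$, and $\Delta x_t=f_t$.
- During loading and unloading, $x_t>0$ and $f_t>0$, and $\Delta x_t=-\alpha x_t$.
- During the return, $\alpha\max\{x_t,0\}\le s/R<\sigma$, and $\Delta x_t=f_t$.

In each case the strict inequalities ensure that the same update formula applies near $(x_t,f_t)$.

Put $h_t=f_t-m(x_t+1)$. Then $h_t=0$ for $-R\le t\le0$, and $\Delta h_t=2\alpha(1-\alpha)^t$ for $0\le t<R$. For $R\le t<3R$, including the junctions, both $\Delta f_t$ and $\Delta x_t$ are $\mathcal O(1/R)$. Over one period we therefore have

$$\sum_t(\Delta h_t)^2\le(2+o(1))\alpha,\qquad\max_t|\Delta h_t|=\mathcal O(\alpha),\qquad\sum_t(|\Delta h_t|+|\Delta x_t|)=\mathcal O(1).\tag{12}$$

Let $\beta=-\sum_th_t\Delta x_t$. The times $0\le t<R$ contribute

$$2s\alpha\sum_{t=0}^{R-1}\left((1-\alpha)^t-(1-\alpha)^{2t}\right)=(1+o(1))m.$$

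The times $R\le t<2R$ contribute $\mathcal O(s(1-\alpha)^R)=o(m)$. The return contributes

$$-R\sigma^2-m\sigma\sum_{t=2R}^{3R-1}(x_t+1)=-(\tfrac12+o(1))m.$$

Hence $\beta=(\frac12+o(1))m>0$.

*Step 2: the orbit.* Let $\omega=2\pi/N$ and $\zeta_k=\zeta_0e^{\mathrm i\omega k}\in\mathbb C\cong\mathbb R^2$, with radius chosen so that $|\Delta\zeta_k|^2=\beta$. Since $d\ge N+2$, we may set

$$w_k=(x_{k+1},\dots,x_{k+N},\zeta_k,0,\dots,0),\qquad p_k=(f_{k+1},\dots,f_{k+N},\Delta\zeta_k,0,\dots,0).$$

The first $N$ coordinates follow (11), and the rest take unconstrained gradient steps. Assign the loss value $0$ to every $w_k$.

*Step 3: the interpolation inequalities are strict.* For the pair $(w_k,w_{k+n})$, the quantity in (1) depends only on $n$. Call it $S(n)$, where $0<|n|\le N/2$. By periodicity,

$$\sum_t\left[(x_t+1)(x_{t+n}-x_t)+\tfrac12(x_{t+n}-x_t)^2\right]=0.$$

Substituting $f_t=h_t+m(x_t+1)$ into (1) therefore gives

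$$2(L+m)S(n)=2(L+m)U(n)-H(n)+\left(m(L+m)-|e^{\mathrm i\omega}-1-m|^2\right)|\zeta_n-\zeta_0|^2,$$

where

$$U(n)=\sum_th_t(x_{t+n}-x_t)+\langle\Delta\zeta_0,\zeta_n-\zeta_0\rangle,\qquad H(n)=\sum_t(h_{t+n}-h_t)^2.$$

The choice of radius gives $U(0)=U(1)=0$. Summation by parts and (12) yield

$$|U(n+1)-2U(n)+U(n-1)|\le\Big|\sum_t\Delta h_t\,\Delta x_{t+n}\Big|+\beta\omega=\mathcal O(\alpha).$$

Thus $U(n)=\mathcal O(\alpha n^2)$, and so $(L+m)U(n)=o(m^2Ln^2)$.

Since $\omega=o(m)$, the coefficient of $|\zeta_n-\zeta_0|^2$ is $(1+o(1))mL$. Moreover, $|\zeta_n-\zeta_0|^2\ge\beta n^2\operatorname{sinc}^2(\pi n/N)$, where $\operatorname{sinc}u=\sin u/u$. Hence

$$\frac{2(L+m)S(n)}{m^2Ln^2}\ge\frac12\operatorname{sinc}^2\frac{\pi n}N-\frac{H(n)}{m^2Ln^2}-o(1).\tag{13}$$

If $|n|\le\sqrt\nu N$, the squared sinc is $1-o(1)$. Cauchy–Schwarz and (12) give $H(n)\le(2+o(1))\alpha n^2$. The right side of (13) is then at least $2\eta-o(1)$.

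If $|n|>\sqrt\nu N$, then $|n|\ge4/(\sqrt\nu\alpha)$, and

$$H(n)\le|n|\Big(\sum_t|\Delta h_t|\Big)^2=\mathcal O(\sqrt\nu\,\alpha n^2).$$

The right side of (13) is then at least $2/\pi^2-o(1)$.

Fix $\nu$ small enough that $S(n)>0$ in both cases.

*Step 4: a smooth loss with an attracting orbit.* On small disjoint balls of a common radius $\tau$ around the points $w_k$, prescribe the values and gradients of

$$-\langle p_k,w-w_k\rangle+\tfrac L2\|w-w_k\|^2.$$

Outside one large ball, prescribe those of the zero function. Condition (1) holds for all pairs:

- Within one piece, the data come from a member of $\mathcal F_{m,L}$.
- Between two small balls, it holds for small $\tau$ by Step 3 and continuity.
- Between a small ball and the exterior, in either order, $S$ equals $\frac{mL}{2(L+m)}\|w'-w\|^2$ plus terms of at most linear growth. It is positive once the large ball is large enough.

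Theorem 1 supplies a compactly supported $\ell\in\mathcal F_{m,L}$. Convolve it with a smooth symmetric probability density supported in the ball of radius $\tau/2$. The result is $C^\infty$, lies in $\mathcal F_{m,L}$, and has the same gradient within $\tau/2$ of each $w_k$.

Near $w_k$ the update is affine. It multiplies deviations by $1-\alpha$ in skewed coordinates and by $1-L$ in the others. Thus the orbit attracts an open set of initial points.

*Step 5: placement on the grid.* Let $w^*_i$ be the uppermost wall for $i\le N$, and any quantization level for $i>N$. Use the loss $\rho^2\ell((w-w^*)/\rho)$. It still belongs to $\mathcal F_{m,L}$, and its gradient bound is proportional to $\rho$. So A2 and A3 hold for small $\rho$.

Since $\psi_i$ is affine near the uppermost wall, Algorithm 1 near the points $w^*+\rho w_k$ is exactly the rescaled model. At every time, one coordinate of the orbit lies $\rho s$ beyond its wall, so the orbit avoids $C_\varepsilon$.

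Finally, before rescaling, $\|v_k\|^2\ge\beta$, while $\|p_k\|^2$ is a positive constant of size $\mathcal O(N)=\mathcal O(1/(\nu\alpha))$. Rescaling preserves their ratio, which proves (10). □

**Implications.** Theorems 4 and 5 identify the threshold stated in the abstract. Cycles also exist throughout the range $\gamma L\le1$. Applying Theorem 5 with $\eta=1/8$ to the subclass $\mathcal F_{\nu m,\nu L}$ produces one whenever $\alpha\le\nu^3\gamma^2m^2L/8$.

#### 5.2.2 The Size of the Floor

**Theorem 6 (Optimal Order of the Floor).** *Assume A1–A3, and let $\Gamma=\limsup_k\|\nabla\ell(w_k)\|\le G$. Then*

$$\bar V:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\|v_k\|^2\le576\,\gamma^2\alpha m\,\Gamma^2.$$

*Moreover, $\bar V\le C'\gamma^4m^3L\,\Gamma^2$ for an absolute constant $C'$.*

*Proof.* Since $X_k\le\|p_k\|^2$, inequality (4) gives $\limsup_k\|y_k\|^2\le\Gamma^2/\alpha$. By (F2), $\|\lambda_k\|\le\|p_k\|+\frac32\alpha\|y_k\|$, so $\limsup_k\|\lambda_k\|\le2\Gamma$. The descent lemma and (F2) give

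$$\tfrac12\|v_k\|^2\le\ell(w_k)-\ell(w_{k+1})+\tfrac32\alpha\|\lambda_k\|\,\|y_k\|.$$

The iterates and velocities are bounded, so $\bar V<\infty$. By Lemma 2(a,d), $\limsup_T\frac1T\sum_{k<T}\|y_k\|^2\le16m\bar V/\alpha$. Averaging the last display and applying Cauchy–Schwarz gives $\frac12\bar V\le12\Gamma\sqrt{\alpha m\bar V}$, which is the first claim.

If $\bar V>0$, Theorem 3 forces $m\kappa>1/400$. Then $m>1/800$ or $\alpha<800^2m^2L$. In both cases $\alpha\le800^3m^2L$, and the second claim follows. □

**Significance.** By (10), the first bound is attained up to a factor depending only on $\eta$ throughout the range of Theorem 5. Taking $\alpha=\gamma^2m^2L/8$ shows that the second is attained up to an absolute constant.

## 6 Conclusion

The error floor of full-gradient `ASkewSGD` is real, but only for a weak skewing force. As $\alpha$ grows, the worst relative floor grows in proportion to $\gamma^2\alpha m$. It then disappears at $\alpha^\star\sim\gamma^2m^2L/4$.

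Our results concern exact gradients, a fixed $\varepsilon$, and the constraint function of [1]. The cycles use on the order of $1/(\gamma\alpha)$ coordinates, and the threshold in a fixed small dimension remains open.
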